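\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[tbtags]{amsmath}
\usepackage{amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{mythm}{Theorem}[section]
\newtheorem{mypro}{Proposition}[section]
\newtheorem{mylem}{Lemma}[section]
\newtheorem{mydef}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}[t,T]}
\newcommand{\cQ}{\mathcal{Q}[t,T]}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bs}{\boldsymbol{\sigma}}
\newcommand{\bz}{\boldsymbol{\zeta}}
\newcommand{\bg}{\boldsymbol{\gamma}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Ran}{Ran}

\title{\bf A Short Proof of the Closed-Loop Solvability Criterion for Stochastic Linear-Quadratic Problems with Poisson Jumps}
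\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad Li and Shi characterized the closed-loop solvability of a finite-horizon stochastic linear-quadratic problem with Poisson jumps by a Riccati integral-differential equation and a backward stochastic differential equation, subject to sign, range and integrability constraints. We give a short proof of their full theorem. As in their work, the coefficient and weighting matrices are deterministic and bounded, the weights may be indefinite, and the non-homogeneous terms are random and square integrable. Both directions follow from one cost identity, valid for every feedback gain. It shows that the cost of deviating from a strategy is affine in the initial state. For an optimal strategy this function is nonnegative, hence constant, and the problem reduces to a pointwise quadratic minimization.

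\vspace{2mm}

\noindent{\bf Keywords:}\quad stochastic linear-quadratic optimal control, Poisson jumps, closed-loop solvability, Lyapunov equation, Riccati integral-differential equation

\vspace{2mm}

\noindent{\bf Mathematics Subject Classification:}\quad 49N10, 49N35, 60H10, 93E20

\section{Introduction}

The link between optimal feedback and Riccati equations is the central theme of {\it stochastic linear-quadratic} (SLQ) optimal control. It goes back to Wonham \cite{Wonham1968} and Bismut \cite{Bismut1976}, and was developed for indefinite weights by Chen et al. \cite{CLZ1998} and Ait Rami et al. \cite{AMZ2001}. For {\it SLQ problems with Poisson jumps} (SLQP problems), which describe systems exposed to sudden shocks, see Wu and Wang \cite{WuWang2003}, Hu and \O ksendal \cite{HuOksendal2008} and Zhang et al. \cite{ZDM2020}. Ding et al. \cite{DWenXZ2026} recently treated jumps and random coefficients under a uniform convexity condition.

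A problem is closed-loop solvable if a single affine feedback law is optimal for all initial states. Sun and Yong \cite{SY2014} introduced this notion and characterized it for Brownian noise; see also \cite{SLY2016,SY2020}. They obtain the Riccati solution from a forward-backward optimality system by inverting the stochastic flow of the optimal state. With jumps this flow can be singular. For mean-field problems, Li et al. \cite{LSY2016} and Tang et al. \cite{TLH2020} used a matrix minimum principle instead. Among recent works, Li and Yong \cite{LiYong2026} start from open-loop stationarity conditions for a recursive cost, and Ding et al. \cite{DWuXZ2026} use dynamic programming for a homogeneous infinite-horizon problem with Markovian jumps. Wei and Yong \cite{WeiYong2026} give a Lyapunov-type characterization for Brownian systems with operator coefficients, under positivity conditions.

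The theorem that concerns us is due to Li and Shi \cite[Theorem 3.2]{LiShi2022}, who built on the approach of L\"u \cite{Lu2019}. It characterizes the closed-loop solvability of the indefinite, non-homogeneous SLQP problem with bounded deterministic matrices on a finite horizon, in terms of a {\it Riccati integral-differential equation} (RIDE) and a {\it backward stochastic differential equation with Poisson jumps} (BSDEP). Their proof first establishes a forward-backward optimality system and uses it to pass to a homogeneous problem. A Lyapunov equation and two limiting arguments, with controls supported on short intervals, then give the RIDE. The BSDEP is extracted from the adjoint process, and sufficiency is verified by a separate completion of squares.

Our proof of the same theorem is simpler in the following respects. (1) We attach a Lyapunov equation and a linear BSDEP to an {\it arbitrary} gain, before optimality is considered. One use of It\^o's product rule then gives an identity (Proposition \ref{identity}) that serves for necessity, sufficiency and the value function. No optimality system, decoupling computation or separate verification is needed. (2) The equation for the optimal gain comes from the fact that a nonnegative affine function on $\R^n$ is constant. Once it is known, the state process disappears from the identity, and the remaining conditions are those for minimizing a quadratic polynomial (Proposition \ref{criterion}). This replaces both limiting arguments, and uses neither a minimum principle nor dynamic programming.

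Several ingredients are borrowed. Evaluating a fixed gain by a Lyapunov equation is classical in policy iteration (Kleinman \cite{Kleinman1968}). The homogeneous case of our identity occurs in the proof of \cite[Proposition 3.1]{LiShi2022}, and without jumps in \cite{SLY2016}. The use of deterministic perturbations and of the equation for the mean state is also taken from \cite{LiShi2022}. Comparing the initial states $x$ and $0$ goes back to \cite{SY2014}, and criteria of the form of Proposition \ref{criterion} are known for Brownian games \cite{SY2019}. Our contribution is the direct argument described in (1) and (2).

Section 2 states the problem and collects standard facts on linear equations. Section 3 contains the proof, and Section 4 closes with two remarks.

\section{Problem formulation and preliminaries}

Fix $0\leqslant t<T$. We write $\mathbb{S}^n$ for the symmetric $n\times n$ matrices, and $M^\top$, $\Ran M$, $M^\dagger$ for the transpose, range and pseudo-inverse of a matrix $M$. If $M$ is symmetric, so is $M^\dagger$, and $MM^\dagger=M^\dagger M$ is the orthogonal projection onto $\Ran M$ (Penrose \cite{Penrose1955}). In this case $M^\dagger=\lim_{\varepsilon\downarrow0}(M^2+\varepsilon I)^{-1}M$, which is a Borel function of $M$.

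A complete probability space $(\Omega,\mathcal{F},\mathbb{P})$ carries a one-dimensional Brownian motion $W$ and an independent Poisson random measure $N$. The marks of $N$ lie in a nonempty open set $\mathbf{E}\subset\R^l$, its characteristic measure $\pi$ is $\sigma$-finite, and $\tilde N(deds)=N(deds)-\pi(de)ds$. Let $\mathbb{F}=\{\mathcal{F}_s\}$ be the augmented filtration generated by $W$ and $N$.

For a separable Hilbert space $\mathbb{H}$, let $L^2_{\mathbb{F}}(\mathbb{H})$ be the space of $\mathbb{H}$-valued progressively measurable processes with $\E\int_t^T|\varphi|^2ds<\infty$, identified when equal $ds\otimes d\mathbb{P}$-a.e. Each element has a predictable representative, which we always use. Let $\mathcal{S}^2$ be the space of $\R^n$-valued adapted c\`adl\`ag processes with $\E\sup_{[t,T]}|\varphi|^2<\infty$. Pointwise relations involving the coefficients are understood $ds$-a.e.\ or $ds\otimes d\mathbb{P}$-a.e., and solutions of ordinary differential equations are absolutely continuous. The time variable is usually suppressed.

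For an initial state $x\in L^2_{\mathcal{F}_t}(\Omega;\R^n)$ and a control $u\in\cU:=L^2_{\mathbb{F}}(\R^m)$, the state equation is
\begin{equation}\label{state}\left\{
\begin{aligned}
dX&=(AX+Bu+b)ds+(CX+Du+\sigma)dW\\
&\qquad+\int_{\mathbf{E}}\big[F(e)X_-+G(e)u+f(e)\big]\tilde N(deds),\quad s\in[t,T],\\
X(t)&=x,
\end{aligned}\right.
\end{equation}
where $X_-(s)=X(s-)$, and the cost functional is
\begin{equation}\label{cost}
\begin{aligned}
J(t,x;u)=\E\bigg\{&\int_t^T\Big[\ip{QX}{X}+2\ip{SX}{u}+\ip{Ru}{u}+2\ip{q}{X}+2\ip{\rho}{u}\Big]ds\\
&+\ip{HX(T)+2g}{X(T)}\bigg\}.
\end{aligned}
\end{equation}
All matrices have the dimensions required by these formulas. Our assumptions are the following.

\vspace{1mm}
\textbf{(H1)} $A,B,C,D,F,G$ are deterministic and measurable. The functions $A,B,C,D$ and $\int_{\mathbf{E}}(|F(\cdot,e)|^2+|G(\cdot,e)|^2)\pi(de)$ are essentially bounded on $[t,T]$. Moreover, $b,\sigma\in L^2_{\mathbb{F}}(\R^n)$ and $f\in L^2_{\mathbb{F}}(L^2(\pi;\R^n))$.

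\vspace{1mm}
\textbf{(H2)} $Q,S,R$ are deterministic, measurable and essentially bounded, $Q$ and $R$ are symmetric, and $H\in\mathbb{S}^n$. Moreover, $q\in L^2_{\mathbb{F}}(\R^n)$, $\rho\in L^2_{\mathbb{F}}(\R^m)$ and $g\in L^2_{\mathcal{F}_T}(\Omega;\R^n)$.

\vspace{1mm}
They hold in the setting of \cite{LiShi2022}, where $F,G$ are bounded and $\pi$ is finite on all Borel subsets of $\mathbf{E}$.

It is convenient to write the two noises as one. Let $\mathbb{K}=\R^n\times L^2(\pi;\R^n)$, on which $n\times n$ matrices act componentwise. For $\bg=(\gamma,\kappa)\in L^2_{\mathbb{F}}(\mathbb{K})$, put $\bg\,d\bW=\gamma\,dW+\int_{\mathbf{E}}\kappa(e)\tilde N(deds)$. Define
\[
\bC x=(Cx,F(\cdot)x),\qquad \bD u=(Du,G(\cdot)u),\qquad \bs=(\sigma,f).
\]
The operators $\bC(s):\R^n\to\mathbb{K}$ and $\bD(s):\R^m\to\mathbb{K}$ are essentially bounded in $s$. A star denotes the adjoint; for instance, $\bD^*(\gamma,\kappa)=D^\top\gamma+\int_{\mathbf{E}}G(e)^\top\kappa(e)\pi(de)$. The noise term of (\ref{state}) is now $(\bC X_-+\bD u+\bs)d\bW$.

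Besides the It\^o isometry and Doob's inequality, we use two standard facts (see \cite{Applebaum2009,TangLi1994}). The first is martingale representation: every square-integrable $\R^n$-valued martingale on $[t,T]$ equals its initial value plus $\int_t^\cdot\bg\,d\bW$, for a unique $\bg\in L^2_{\mathbb{F}}(\mathbb{K})$. The second is the product rule. Let $dY_i=\alpha_ids+\bg_id\bW$, $i=1,2$, be adapted, with $Y_i(t)$ and $\int_t^T|\alpha_i|ds$ square integrable and $\bg_i\in L^2_{\mathbb{F}}(\mathbb{K})$. Then $Y_i\in\mathcal{S}^2$ and
\begin{equation}\label{product}
\E\ip{Y_1}{Y_2}\Big|_t^T=\E\int_t^T\big[\ip{\alpha_1}{Y_2}+\ip{Y_1}{\alpha_2}+\ip{\bg_1}{\bg_2}\big]ds.
\end{equation}
The local martingale in It\^o's formula has mean zero here, because every other term in that formula has an integrable supremum.

A {\it closed-loop strategy} is a pair $(\Theta,v)\in\cQ\times\cU$, where $\cQ:=L^2(t,T;\R^{m\times n})$. We call $\Theta$ its {\it gain}. Putting $u=\Theta X_-+v$ in (\ref{state}) gives the {\it closed-loop system}
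\begin{equation}\label{closed}
dX=\big[(A+B\Theta)X+Bv+b\big]ds+\big[(\bC+\bD\Theta)X_-+\bD v+\bs\big]d\bW,\qquad X(t)=x.
\end{equation}
Since gains may be unbounded, we include the usual well-posedness argument.

\begin{mylem}\label{wellposed}
Let (H1) hold and $\Theta\in\cQ$.

(i) For $x\in L^2_{\mathcal{F}_t}(\Omega;\R^n)$ and $v\in\cU$, equation (\ref{closed}) has a unique solution $X\in\mathcal{S}^2$.

(ii) For $g\in L^2_{\mathcal{F}_T}(\Omega;\R^n)$ and progressively measurable $h$ with $\E(\int_t^T|h|ds)^2<\infty$, the BSDEP
\[
d\eta=-\big[(A+B\Theta)^\top\eta+(\bC+\bD\Theta)^*\bz+h\big]ds+\bz\,d\bW,\qquad\eta(T)=g,
\]
has a unique solution $(\eta,\bz)\in L^2_{\mathbb{F}}(\R^n)\times L^2_{\mathbb{F}}(\mathbb{K})$, and $\eta\in\mathcal{S}^2$.
\end{mylem}

\begin{proof}
The sum of operator norms $k=\|A+B\Theta\|+\|\bC+\bD\Theta\|$ lies in $L^2(t,T)$. Work on a subinterval $[a,c]$ and freeze the unknowns in the square brackets.

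In (i), this defines a map of $\mathcal{S}^2$ into itself. By the Cauchy--Schwarz and Doob inequalities, its squared Lipschitz constant is at most $(2T+8)\int_a^ck^2ds$.

In (ii), the bracket $\alpha$ satisfies $\E(\int_a^c|\alpha|ds)^2<\infty$, so any solution has $\eta\in\mathcal{S}^2$. The frozen equation with terminal value $\xi$ is solved by $\eta'(s)=\E[\xi+\int_s^c\alpha\,dr\,|\,\mathcal{F}_s]$, with $\bz'$ given by martingale representation. Writing $\delta$ for the difference produced by two inputs, Doob's inequality and the isometry give
\[
\begin{aligned}
\E\sup_{[a,c]}|\delta\eta'|^2+\E\int_a^c|\delta\bz'|^2ds
&\leqslant5\,\E\Big(\int_a^c|\delta\alpha|ds\Big)^2\\
&\leqslant5(1+T)\int_a^ck^2ds\,\Big(\E\sup_{[a,c]}|\delta\eta|^2+\E\int_a^c|\delta\bz|^2ds\Big).
\end{aligned}
\]

Split $[t,T]$ into finitely many intervals with $8(1+T)\int_a^ck^2ds<1$. Both maps are contractions on each of them. Join the fixed points, forwards in (i) and backwards in (ii).
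\end{proof}

Taking $\Theta=0$ shows that (\ref{state}) and (\ref{cost}) are well defined.

\vspace{1mm}
\textbf{Problem (SLQP).} Given $x\in L^2_{\mathcal{F}_t}(\Omega;\R^n)$, minimize $J(t,x;u)$ over $u\in\cU$. The infimum is denoted by $V(t,x)$.

\vspace{1mm}
We write $J(t,x;\Theta,v):=J(t,x;\Theta X_-+v)$, where $X$ solves (\ref{closed}).

\begin{mydef}
A strategy $(\bar\Theta,\bar v)$ is {\rm closed-loop optimal} on $[t,T]$ if
\[
J(t,x;\bar\Theta,\bar v)\leqslant J(t,x;\Theta,v)\qquad\forall x\in L^2_{\mathcal{F}_t}(\Omega;\R^n),\quad(\Theta,v)\in\cQ\times\cU.
\]
When such a strategy exists, Problem (SLQP) is called {\rm closed-loop solvable} on $[t,T]$.
\end{mydef}

If $\Theta\in\cQ$ and $X\in\mathcal{S}^2$, then $\Theta X_-\in\cU$. So every strategy produces an admissible control. Conversely, a control $u$ with state $X$ is produced by $(\Theta,u-\Theta X_-)$, whatever the gain $\Theta$. Therefore
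\begin{equation}\label{inf}
\inf_{v\in\cU}J(t,x;\Theta,v)=V(t,x)\qquad\forall\,\Theta\in\cQ.
\end{equation}
In particular, $(\Theta,\bar v)$ is closed-loop optimal if and only if $\bar v$ minimizes $J(t,x;\Theta,\cdot)$ for every $x$.

\section{Main results}

For an $\mathbb{S}^n$-valued function $P$ and processes $\eta$ and $\bz=(\zeta,\psi)$, set
\begin{equation}\label{notation}
\begin{aligned}
\cM&=PA+A^\top P+\bC^*P\bC+Q,\qquad & \mu&=A^\top\eta+\bC^*(\bz+P\bs)+Pb+q,\\
\cL&=B^\top P+\bD^*P\bC+S, & \ell&=B^\top\eta+\bD^*(\bz+P\bs)+\rho,\\
\cR&=R+\bD^*P\bD, & \chi&=2\ip{\eta}{b}+\ip{P\bs+2\bz}{\bs}.
\end{aligned}
\end{equation}
To any gain $\Theta\in\cQ$, optimal or not, we attach the equations
\begin{equation}\label{linear}\left\{
\begin{aligned}
&\dot P+\cM+\Theta^\top\cL+\cL^\top\Theta+\Theta^\top\cR\Theta=0,\qquad&P(T)&=H,\\
&d\eta=-(\mu+\Theta^\top\ell)ds+\bz\,d\bW,&\eta(T)&=g.
\end{aligned}\right.
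\end{equation}
The first is a linear ordinary differential equation in $\mathbb{S}^n$ with integrable coefficients, so it has a unique solution. Given any continuous $P$, the second is uniquely solvable by Lemma \ref{wellposed}(ii), with
\[
h=(\bC+\bD\Theta)^*P\bs+Pb+q+\Theta^\top\rho;
\]
the condition on $h$ follows from the Cauchy--Schwarz inequality. We call the solution $(P,\eta,\bz)$ of (\ref{linear}) the {\it triple of $\Theta$}. For this triple, $\cL$ and $\cR$ are deterministic and essentially bounded, and $\ell\in\cU$. None of these objects depends on $x$ or $v$.

\begin{mypro}\label{identity}
Let (H1)--(H2) hold, and let $(P,\eta,\bz)$ be the triple of $\Theta\in\cQ$. For all $x\in L^2_{\mathcal{F}_t}(\Omega;\R^n)$ and $v\in\cU$,
\begin{equation}\label{key}
J(t,x;\Theta,v)=J_0(x)+\E\int_t^T\Big[\ip{\cR v+2\ell}{v}+2\ip{(\cL+\cR\Theta)X}{v}\Big]ds,
\end{equation}
where $X$ solves (\ref{closed}) and $J_0(x)=\E\big[\ip{P(t)x+2\eta(t)}{x}+\int_t^T\chi\,ds\big]$.
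\end{mypro}

\begin{proof}
Put $u=\Theta X_-+v$ and $\bg=\bC X_-+\bD u+\bs$. Apply (\ref{product}) to $Y_1=PX+2\eta$ and $Y_2=X$. Then $\ip{Y_1(T)}{Y_2(T)}$ is the terminal cost, and the integrand is
\[
\ip{\dot PX}{X}-2\ip{\mu+\Theta^\top\ell}{X}+2\ip{PX+\eta}{AX+Bu+b}+\ip{P\bg+2\bz}{\bg}.
\]
Adding the running cost and collecting terms according to (\ref{notation}), we obtain
\[
J(t,x;\Theta,v)=J_0(x)+\E\int_t^T\Big[\ip{(\dot P+\cM)X}{X}+2\ip{\cL X}{u}+\ip{\cR u}{u}+2\ip{\ell}{u-\Theta X}\Big]ds.
\]
Now substitute $u=\Theta X+v$, which holds for a.e.\ $s$. The terms quadratic in $X$ cancel by the first equation of (\ref{linear}), and (\ref{key}) remains.
\end{proof}

\begin{mypro}\label{criterion}
Let (H1)--(H2) hold. A strategy $(\Theta,\bar v)\in\cQ\times\cU$ is closed-loop optimal if and only if the triple of $\Theta$ satisfies
\begin{equation}\label{conditions}
\cL+\cR\Theta=0,\qquad\ell+\cR\bar v=0,\qquad\cR\geqslant0.
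\end{equation}
\end{mypro}

\begin{proof}
Put $\Gamma=\cL+\cR\Theta\in L^2(t,T;\R^{m\times n})$.

{\it Step 1: optimality forces $\Gamma=0$.} Let $x\in\R^n$. The difference of the solutions of (\ref{closed}) starting from $x$ and from $0$ solves (\ref{closed}) with $v,b,\bs$ removed. Hence it does not depend on $v$, and its mean is $\Phi(s)x$, where
\[
\dot\Phi=(A+B\Theta)\Phi,\qquad\Phi(t)=I.
\]
Fix a deterministic $w\in L^2(t,T;\R^m)$, and let $\Delta(x)=J(t,x;\Theta,\bar v+w)-J(t,x;\Theta,\bar v)$. By optimality and (\ref{key}),
\[
0\leqslant\Delta(x)=\Delta(0)+2\int_t^T\ip{\Gamma\Phi x}{w}ds\qquad\forall x\in\R^n.
\]
A nonnegative affine function on $\R^n$ is constant. So the integral vanishes for all $x$ and $w$, which means that $\Gamma\Phi=0$. The fundamental matrix $\Phi(s)$ is invertible, and thus $\Gamma=0$.

{\it Step 2: if $\Gamma=0$, optimality is equivalent to the other two conditions.} For $w\in\cU$, $\lambda\in\R$ and any initial state $x$, (\ref{key}) now gives
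\[
J(t,x;\Theta,\bar v+\lambda w)-J(t,x;\Theta,\bar v)=2\lambda\,\E\int_t^T\ip{\ell+\cR\bar v}{w}ds+\lambda^2\,\E\int_t^T\ip{\cR w}{w}ds.
\]
Under (\ref{conditions}) this is nonnegative, so the strategy is optimal by (\ref{inf}). Conversely, if it is nonnegative for all $\lambda$ and $w$, then for each $w$ the first expectation is zero and the second is nonnegative. Taking $w=\ell+\cR\bar v$ yields $\ell+\cR\bar v=0$. Taking $w=y\mathbf{1}_{\{\ip{\cR y}{y}<0\}}$ for each $y\in\mathbb{Q}^m$ yields $\cR\geqslant0$.
\end{proof}

It remains to eliminate the gain from (\ref{linear}) and (\ref{conditions}). We state the result in the original coefficients, in which
\[
\begin{aligned}
\cR&=R+D^\top PD+\int_{\mathbf{E}}G(e)^\top PG(e)\pi(de),\\
\cL&=B^\top P+D^\top PC+\int_{\mathbf{E}}G(e)^\top PF(e)\pi(de)+S,\\
\ell&=B^\top\eta+D^\top(\zeta+P\sigma)+\int_{\mathbf{E}}G(e)^\top\big(\psi(e)+Pf(e)\big)\pi(de)+\rho.
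\end{aligned}
\]

\begin{mythm}[Li and Shi \cite{LiShi2022}]\label{main}
Let (H1)--(H2) hold. Problem (SLQP) is closed-loop solvable on $[t,T]$ if and only if both of the following hold.

(a) The RIDE
\begin{equation}\label{RIDE}\left\{
\begin{aligned}
&\dot P+PA+A^\top P+C^\top PC+\int_{\mathbf{E}}F(e)^\top PF(e)\pi(de)+Q-\cL^\top\cR^\dagger\cL=0,\\
&P(T)=H,
\end{aligned}\right.
\end{equation}
has a solution $P\in C([t,T];\mathbb{S}^n)$ with
\begin{equation}\label{regP}
\cR\geqslant0,\qquad\Ran\cL\subseteq\Ran\cR,\qquad\cR^\dagger\cL\in\cQ.
\end{equation}

(b) For this $P$, the BSDEP
\begin{equation}\label{BSDEP}\left\{
\begin{aligned}
d\eta&=-\Big\{(A-B\cR^\dagger\cL)^\top\eta+(C-D\cR^\dagger\cL)^\top(\zeta+P\sigma)\\
&\qquad\quad+\int_{\mathbf{E}}\big(F(e)-G(e)\cR^\dagger\cL\big)^\top\big(\psi(e)+Pf(e)\big)\pi(de)\\
&\qquad\quad+Pb+q-\cL^\top\cR^\dagger\rho\Big\}ds+\zeta\,dW+\int_{\mathbf{E}}\psi(e)\tilde N(deds),\\
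\eta(T)&=g,
\end{aligned}\right.
\end{equation}
has a unique solution $(\eta,(\zeta,\psi))\in L^2_{\mathbb{F}}(\R^n)\times L^2_{\mathbb{F}}(\mathbb{K})$, and this solution satisfies
\begin{equation}\label{regeta}
\ell\in\Ran\cR,\qquad\cR^\dagger\ell\in\cU.
\end{equation}

In this case $P$ is uniquely determined by (a), and the closed-loop optimal strategies are exactly
\begin{equation}\label{strategies}
\bar\Theta=-\cR^\dagger\cL+(I-\cR^\dagger\cR)\theta,\qquad\bar v=-\cR^\dagger\ell+(I-\cR^\dagger\cR)v,
\end{equation}
with $(\theta,v)\in\cQ\times\cU$. Moreover, for every $x\in L^2_{\mathcal{F}_t}(\Omega;\R^n)$,
\begin{equation}\label{value}
\begin{aligned}
V(t,x)=\E\bigg\{&\ip{P(t)x}{x}+2\ip{\eta(t)}{x}+\int_t^T\Big[2\ip{\eta}{b}+\ip{P\sigma+2\zeta}{\sigma}\\
&+\int_{\mathbf{E}}\ip{Pf(e)+2\psi(e)}{f(e)}\pi(de)-\big|(\cR^\dagger)^{1/2}\ell\big|^2\Big]ds\bigg\}.
\end{aligned}
\end{equation}
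\end{mythm}

\begin{proof}
In the notation (\ref{notation}), equations (\ref{RIDE}) and (\ref{BSDEP}) read
\[
\dot P+\cM-\cL^\top\cR^\dagger\cL=0,\qquad d\eta=-(\mu-\cL^\top\cR^\dagger\ell)ds+\bz\,d\bW.
\]
If $\cL=-\cR\Theta$ and $\ell=-\cR\bar v$, then $\cR\cR^\dagger\cR=\cR$ gives
\begin{equation}\label{algebra}
\begin{gathered}
\Theta^\top\cL+\cL^\top\Theta+\Theta^\top\cR\Theta=-\cL^\top\cR^\dagger\cL,\qquad\Theta^\top\ell=-\cL^\top\cR^\dagger\ell,\\
\ip{\cR\bar v+2\ell}{\bar v}=-\ip{\cR^\dagger\ell}{\ell}.
\end{gathered}
\end{equation}
Hence {\it any $(P,\eta,\bz)$ satisfying (\ref{conditions}) solves (\ref{linear}) if and only if it solves (\ref{RIDE}) and (\ref{BSDEP}).}

{\it Necessity.} Let $(\bar\Theta,\bar v)$ be optimal. By Proposition \ref{criterion}, the triple of $\bar\Theta$ satisfies (\ref{conditions}), so it solves (\ref{RIDE}) and (\ref{BSDEP}). The sign and range conditions are immediate from (\ref{conditions}), and so are the equalities
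\[
\cR^\dagger\cL=-\cR^\dagger\cR\bar\Theta,\qquad\cR^\dagger\ell=-\cR^\dagger\cR\bar v.
\]
As $\cR^\dagger\cR$ is an orthogonal projection, these give the integrability in (\ref{regP}) and (\ref{regeta}). They also give (\ref{strategies}) with $(\theta,v)=(\bar\Theta,\bar v)$. Finally, (\ref{BSDEP}) is the second equation of (\ref{linear}) with the gain $-\cR^\dagger\cL\in\cQ$, so its solution is unique.

{\it Sufficiency.} Assume (a) and (b), take any $(\theta,v)\in\cQ\times\cU$, and define $(\bar\Theta,\bar v)$ by (\ref{strategies}). By (\ref{regP}) and (\ref{regeta}), this pair lies in $\cQ\times\cU$ and satisfies (\ref{conditions}). Hence $(P,\eta,\bz)$ solves (\ref{linear}) with $\Theta=\bar\Theta$, that is, it is the triple of $\bar\Theta$. Proposition \ref{criterion} shows that $(\bar\Theta,\bar v)$ is optimal. By (\ref{inf}), (\ref{key}) and (\ref{algebra}),
\[
V(t,x)=J(t,x;\bar\Theta,\bar v)=J_0(x)-\E\int_t^T\ip{\cR^\dagger\ell}{\ell}ds,
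\]
which is (\ref{value}).

{\it Uniqueness of $P$.} Let $P$ satisfy (a), and replace $b,\sigma,f,q,\rho,g$ by zero. Then (b) holds with $(\eta,\bz)=0$. Formula (\ref{value}), applied on $[r,T]$, identifies $\ip{P(r)x}{x}$ with the value of this problem for all $r\in[t,T)$ and $x\in\R^n$. This determines $P$. Consequently, all optimal strategies of the original problem are given by (\ref{strategies}) with the same $(P,\eta,\bz)$.
\end{proof}

\section{Concluding remarks}

We have derived the theorem of Li and Shi from the single identity (\ref{key}). Necessity used only deterministic initial states and deviations that keep the gain fixed. Under (H1)--(H2), a strategy that is optimal in this weaker sense therefore satisfies (\ref{conditions}) and is closed-loop optimal.

The jumps need no separate treatment, since only the mean flow $\Phi$ has to be invertible. The stochastic flow can be singular even for a unique optimal strategy. For example, take $n=m=1$, $\pi(\mathbf{E})=1$, $B=G=H=1$, and all other data zero. Then $P(s)=e^{s-T}$ satisfies (a), with $\cL=\cR=P$, and Theorem \ref{main} gives the unique optimal strategy $(\bar\Theta,\bar v)=(-1,0)$. The optimal state solves $dX=-X_-\int_{\mathbf{E}}N(deds)$ and vanishes from the first jump onwards, whereas $\Phi(s)=e^{t-s}$ never vanishes.

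\end{document}
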